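\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{condition}[definition]{Condition}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\ka}{\kappa_{\mathrm{arm}}}
\newcommand{\kb}{\kappa_{\mathrm{bt}}}
\newcommand{\Jl}{J_{\mathrm{low}}}
\newcommand{\dl}{\delta_{\mathrm{low}}}

\title{A short convergence proof for the\\ Hermite kernel trust-region method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Ullmann, Ehring, Herkert and Haasdonk for trust-region optimization with Hermite kernel surrogates. The original proof rests on the H\"older continuity of the Power function and on a lower bound for the decrease at the Cauchy point. We need neither. Following a classical line search argument, we inspect only the last step rejected during backtracking, and we estimate the Power function from the current iterate alone. The argument yields the full theorem under weaker hypotheses. For translation invariant $C^2$ kernels, no Lipschitz or H\"older assumption remains.
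\end{abstract}

\section{Introduction}

Many design and identification tasks lead to a problem
\[
\min_{\mu\in\R^N} J(\mu)
\]
in which each evaluation of $J$ is costly, for instance because it involves a partial differential equation. Trust-region (TR) methods \cite{CGT} save evaluations by minimizing a cheap surrogate on a set where it is considered reliable.

Yue and Meerbergen \cite{YM} define this set through an error bound for the surrogate. Their approach was developed further for reduced basis models in \cite{QGVW,KMOSV,BKMOSV}. Ullmann, Ehring, Herkert and Haasdonk \cite{UEHH} carried it over to Hermite kernel interpolation and obtained the Hermite kernel trust-region (HKTR) algorithm. Their main result \cite[Theorem 3.7]{UEHH} states that the gradient of $J$ tends to zero along the iterates.

Their proof, the only one of this theorem that we know, adapts \cite[Theorems 3.2 and 3.3]{YM} and has four stages. H\"older continuity is proved for the Power function (Theorem 2.2 there) and transferred to the TR constraint (Lemma 3.5). An explicit lower bound for the decrease at the approximated generalized Cauchy (AGC) point follows (Theorem 3.6 and Appendix A), and this bound is summed over the iterations. A Cauchy decrease bound is also the usual basis of TR theory for quadratic models, see \cite[Chapter 6]{CGT} and, recently, \cite{RB}.

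We show that the first three stages can be omitted. If the gradients did not tend to zero, the line search would have to reject arbitrarily short steps, and short steps pass both of its tests. Arguing from the last rejected step is a classical way to treat Armijo's rule \cite{Armijo} for one fixed function, and we take it from \cite[Proposition 1.2.1]{Bertsekas} and \cite{CM}. The kernel inequalities we use are standard as well. What we add is the observation that these tools suffice for the changing surrogates and constraints of the HKTR algorithm. In detail:
\begin{enumerate}
\item We prove \cite[Theorem 3.7]{UEHH} directly, without auxiliary lemmas (Theorem \ref{thm:main}).
\item We drop the H\"older hypothesis on the constraint and require positivity only at the iterates.
\item We also remove the Lipschitz hypotheses for translation invariant kernels (Corollary \ref{cor:ti}).
\end{enumerate}

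Section \ref{sec:kernel} recalls Hermite kernel interpolation. Section \ref{sec:tr} describes the algorithm and contains the proof, which is complete with Theorem \ref{thm:main}, followed by two extensions. Section \ref{sec:ex} discusses the hypotheses through two examples, and Section \ref{sec:end} concludes.

\section{Background on Hermite kernel interpolation}\label{sec:kernel}

Let $k\in C^2(\R^N\times\R^N)$ be a symmetric, strictly positive definite kernel with reproducing kernel Hilbert space $\Hk$. Norms and inner products without a subscript are Euclidean. By \cite[Theorem 10.45]{Wendland}, every $f\in\Hk$ is continuously differentiable, and
\begin{equation}\label{eq:rep}
f(x)=\langle f,k(x,\cdot)\rangle_{\Hk},\qquad
\partial^l f(x)=\langle f,\partial_1^l k(x,\cdot)\rangle_{\Hk},\quad l=1,\dots,N,
\end{equation}
where $\partial_1^l$ is the $l$-th partial derivative in the first argument.

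\begin{definition}[Hermite interpolant and Power function]
For a finite set $M\subset\R^N$, let $\Pi_M$ be the orthogonal projection of $\Hk$ onto
\[
V(M):=\operatorname{span}\{k(x,\cdot),\ \partial_1^l k(x,\cdot)\mid x\in M,\ l=1,\dots,N\}.
\]
The Hermite interpolant of $f\in\Hk$ is $\Pi_M f$. The Power function $P_M(y)$ is the distance in $\Hk$ from $k(y,\cdot)$ to $V(M)$.
\end{definition}

Since $f-\Pi_Mf$ is orthogonal to $V(M)$, \eqref{eq:rep} shows that $f$ and $\Pi_M f$ have the same values and gradients on $M$. We write
\begin{equation}\label{eq:d}
d(x,y):=\|k(x,\cdot)-k(y,\cdot)\|_{\Hk}=\sqrt{k(x,x)-2k(x,y)+k(y,y)}.
\end{equation}
For $x\in M$ and $y\in\R^N$ we have
\begin{equation}\label{eq:near}
P_M(y)\le d(x,y),\qquad |(\Pi_Mf)(y)-f(x)|\le\|f\|_{\Hk}\,d(x,y).
\end{equation}
The first inequality holds because $k(x,\cdot)\in V(M)$. The second is the Cauchy--Schwarz inequality for $\langle\Pi_Mf,k(y,\cdot)-k(x,\cdot)\rangle_{\Hk}$, combined with $\|\Pi_Mf\|_{\Hk}\le\|f\|_{\Hk}$.

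\section{The Hermite kernel trust-region method}\label{sec:tr}

Section \ref{sec:alg} recalls the parts of \cite[Algorithm 2]{UEHH} that enter the theorem, with the iteration index written as a subscript. Section \ref{sec:ass} lists our assumptions and derives them from the original ones. The proof is given in Section \ref{sec:conv}, and parameter constraints are treated in Section \ref{sec:box}.

\subsection{The trust-region and the approximated generalized Cauchy point}\label{sec:alg}

Let $J\in\Hk$. Iteration $i$ has an iterate $\mu_i$, a finite interpolation set $M_i$ containing $\mu_i$, and a radius $\delta_i>0$. The surrogate and the constraint function are
\[
\hat J_i:=\Pi_{M_i}J,\qquad
c_i(\mu):=\delta_i-\frac{\|J\|_{\Hk}P_{M_i}(\mu)}{\hat J_i(\mu)}.
\]
The TR is the set where $c_i\ge0$. Points with $\hat J_i\le 0$, which are excluded by assumption in \cite{UEHH}, count as violating this constraint. As $\mu_i\in M_i$,
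\begin{equation}\label{eq:interp}
\hat J_i(\mu_i)=J(\mu_i),\qquad \nabla\hat J_i(\mu_i)=\nabla J(\mu_i)=:g_i,\qquad P_{M_i}(\mu_i)=0.
\end{equation}

\begin{definition}[AGC point]
Fix $\ka,\kb\in(0,1)$. Let $p_i\neq0$ be a search direction that makes an angle $\Phi_i<\pi/2$ with $-g_i$. Let $s_i$ be the first of the trial steps $h=p_i,\ \kb p_i,\ \kb^2p_i,\dots$ that passes the two tests
\begin{align}
\hat J_i(\mu_i+h)-J(\mu_i)&\le\ka\langle g_i,h\rangle,\label{eq:armijo}\\
c_i(\mu_i+h)&\ge0.\label{eq:feas}
\end{align}
If $g_i=0$, set $p_i=s_i=0$ and $\Phi_i=0$. The AGC point is $\mu_i+s_i$.
\end{definition}

Every trial step satisfies $\langle g_i,h\rangle=-\|g_i\|\|h\|\cos\Phi_i$, so \eqref{eq:armijo} is the Armijo test of \cite[(3.9)]{UEHH}. From the AGC point, the algorithm continues to minimize $\hat J_i$ in the TR. It accepts the result as $\mu_{i+1}$ only if the following holds.

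\begin{condition}[Sufficient decrease]
The new iterate satisfies
\begin{equation}\label{eq:sd}
J(\mu_{i+1})\le\hat J_i(\mu_i+s_i).
\end{equation}
\end{condition}

Otherwise iteration $i$ is repeated with a smaller radius and possibly more interpolation points. All quantities with index $i$ refer to the accepted attempt. As in \cite{UEHH}, we consider a run that produces infinitely many iterates.

\subsection{Assumptions}\label{sec:ass}

\begin{assumption}[Objective, radii, directions and regularity]\label{ass}
There are constants $\Jl,\dl,\sigma>0$ and $\Phi<\pi/2$ such that:
\begin{enumerate}[label=(\alph*)]
\item $J(\mu_i)\ge\Jl$ for all $i$.
\item $\delta_i\ge\dl$ for all $i$.
\item $\Phi_i\le\Phi$ and $\|p_i\|\ge\sigma\|g_i\|$ for all $i$.
\item As $h\to0$, both $d(\mu_i,\mu_i+h)$ and $\|\nabla\hat J_i(\mu_i+h)-g_i\|$ tend to zero uniformly in $i$.
\end{enumerate}
\end{assumption}

Each item holds in the setting of \cite[Theorem 3.7]{UEHH}:
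\begin{enumerate}[label=(\alph*)]
\item There $J$ has a positive lower bound on all of $\R^N$.
\item There $c_i(\mu_i)$ has a positive lower bound, and $c_i(\mu_i)=\delta_i$ by \eqref{eq:interp}.
\item The angle condition is the same, and the directions there satisfy $\|p_i\|=\|g_i\|$, as the standard choice $p_i=-g_i$ does. This normalization is not listed in the statement of the theorem, but it is used in \cite[Appendix A]{UEHH}. Without a lower bound on $\|p_i\|$ the statement is false, see Section \ref{sec:ex1}.
\item There $k(x,\cdot)$ and $\nabla\hat J_i$ have Lipschitz constants $C_k$ and $C_{\nabla\hat J}$ independent of $x$ and $i$. By \eqref{eq:d} and \eqref{eq:interp}, the two quantities are at most $\sqrt{2C_k\|h\|}$ and $C_{\nabla\hat J}\|h\|$.
\end{enumerate}
We do not use the other hypotheses of \cite{UEHH}, such as the uniform H\"older bound for $c_i$ and the global positivity of $\hat J_i$.

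\subsection{Convergence analysis}\label{sec:conv}

By the comparison above, the following theorem contains \cite[Theorem 3.7]{UEHH}.

\begin{theorem}[Convergence of the HKTR algorithm]\label{thm:main}
Let Assumption \ref{ass} hold, and let \eqref{eq:sd} hold for all $i$. Then
\[
\lim_{i\to\infty}\|\nabla J(\mu_i)\|=0.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:sd}, \eqref{eq:armijo} and (c),
\begin{equation}\label{eq:desc}
J(\mu_i)-J(\mu_{i+1})\ge-\ka\langle g_i,s_i\rangle\ge\ka\|g_i\|\|s_i\|\cos\Phi .
\end{equation}
Thus $J(\mu_i)$ is non-increasing. It converges by (a), and hence $\|g_i\|\|s_i\|\to0$.

Suppose that $\|g_i\|\ge\epsilon>0$ along a subsequence, and take all limits along it. Then $s_i\to0$, whereas $\|p_i\|\ge\sigma\epsilon$. So for large $i$ the step $s_i$ is not the first trial step, and its predecessor $h_i:=s_i/\kb$ was rejected.

However, $h_i\to0$. The mean value theorem, (d) and (c) give
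\begin{equation}\label{eq:pass1}
\begin{aligned}
\hat J_i(\mu_i+h_i)-J(\mu_i)-\ka\langle g_i,h_i\rangle
&=(1-\ka)\langle g_i,h_i\rangle+o(\|h_i\|)\\
&\le\bigl(-(1-\ka)\,\epsilon\cos\Phi+o(1)\bigr)\|h_i\|,
\end{aligned}
\end{equation}
so $h_i$ passes \eqref{eq:armijo} for large $i$. Next, \eqref{eq:near} with $x=\mu_i$, (d) and (a) give
\begin{equation}\label{eq:pass2}
P_{M_i}(\mu_i+h_i)\to0,\qquad \hat J_i(\mu_i+h_i)\ge\Jl-o(1).
\end{equation}
By (b), $c_i(\mu_i+h_i)\ge\dl-o(1)$, so $h_i$ also passes \eqref{eq:feas} for large $i$. This contradicts its rejection.
\end{proof}

The Gaussian, Mat\'ern and Wendland kernels used in \cite{UEHH} are translation invariant. For such kernels, (d) is automatic.

\begin{corollary}[Translation invariant kernels]\label{cor:ti}
If $k(x,y)=\phi(x-y)$ with $\phi\in C^2(\R^N)$, then Theorem \ref{thm:main} holds without Assumption \ref{ass}(d).
\end{corollary}

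\begin{proof}
By \eqref{eq:d}, $d(x,x+h)^2=2(\phi(0)-\phi(h))$. Moreover,
\begin{align*}
\|\nabla\hat J_i(x+h)-\nabla\hat J_i(x)\|^2
&\le\|J\|_{\Hk}^2\sum_{l=1}^N\|\partial_1^lk(x+h,\cdot)-\partial_1^lk(x,\cdot)\|_{\Hk}^2\\
&=2\|J\|_{\Hk}^2\bigl(\Delta\phi(h)-\Delta\phi(0)\bigr).
\end{align*}
The first line uses \eqref{eq:rep}, the Cauchy--Schwarz inequality and $\|\hat J_i\|_{\Hk}\le\|J\|_{\Hk}$. The second uses $\langle\partial_1^lk(x,\cdot),\partial_1^lk(y,\cdot)\rangle_{\Hk}=-(\partial^l)^2\phi(x-y)$, which is a case of \eqref{eq:rep}. Both bounds are independent of $i$ and $x$ and tend to zero with $h$.
\end{proof}

For the three kernels just named, it also matters that (a) concerns only the iterates. Their translates vanish at infinity, and convergence in $\Hk$ implies uniform convergence, so every $J\in\Hk$ vanishes at infinity. A positive lower bound can therefore hold along the iterates, but not on all of $\R^N$.

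\subsection{Parameter constraints}\label{sec:box}

A projected variant for box constraints is outlined in \cite[Section 3.5]{UEHH}. Our argument applies to it when the first search direction is $-g_i$ and the Armijo test is taken in the form \eqref{eq:armijo}. Keep $k$ and $J$ as above. Let all iterates lie in a closed convex set $\mathcal P\subset\R^N$ with Euclidean projection $\operatorname{proj}_{\mathcal P}$, and use the trial steps
\[
q_i(\alpha):=\operatorname{proj}_{\mathcal P}(\mu_i-\alpha g_i)-\mu_i,\qquad \alpha=1,\ \kb,\ \kb^2,\dots
\]
Again $s_i$ is the first of them that passes \eqref{eq:armijo} and \eqref{eq:feas}.

\begin{corollary}[Projected variant]
If Assumption \ref{ass}(a), (b), (d) hold and \eqref{eq:sd} holds for all $i$, then $\chi_i:=\|\mu_i-\operatorname{proj}_{\mathcal P}(\mu_i-\nabla J(\mu_i))\|\to0$.
\end{corollary}

\begin{proof}
The variational inequality for the projection gives $-\langle g_i,q_i(\alpha)\rangle\ge\|q_i(\alpha)\|^2/\alpha$. The quotient $\|q_i(\alpha)\|/\alpha$ is non-increasing in $\alpha>0$ by \cite[Lemma 2.2]{CM}. Hence every trial step $h$ satisfies $-\langle g_i,h\rangle\ge\chi_i\|h\|$, and the first inequality in \eqref{eq:desc} yields $\chi_i\|s_i\|\to0$.

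If $\chi_i\ge\epsilon>0$ along a subsequence, then $s_i\to0$ along it, while $\|q_i(1)\|=\chi_i\ge\epsilon$. So $s_i$ eventually has a rejected predecessor $h_i$, and $\|h_i\|\le\|s_i\|/\kb\to0$ by the same monotonicity. Now \eqref{eq:pass1}, with $\epsilon$ in place of $\epsilon\cos\Phi$, and \eqref{eq:pass2} show that $h_i$ passes both tests for large $i$, a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

The following one-dimensional examples concern items (c) and (d) of Assumption \ref{ass}. They are not used in the proofs.

\subsection{The length of the first trial step}\label{sec:ex1}

Let $k(x,y)=1+e^{-(x-y)^2}$ and
\[
J(\mu):=k(0,\mu)-\tfrac12\partial_1k(0,\mu)=1+(1-\mu)e^{-\mu^2}>\tfrac12 .
\]
Choose $\ka\le1/5$ and
\[
\mu_i=1-2^{-i},\qquad p_i=2^{-i-1},\qquad M_i=\{\mu_0,\dots,\mu_i\},\qquad \delta_i\ge3\|J\|_{\Hk}.
\]
Since $0\in M_i$, we have $\hat J_i=J$. On $[0,1]$ the derivative $J'(\mu)=(2\mu^2-2\mu-1)e^{-\mu^2}$ lies between $-3/2$ and $-1/e$. Hence $\Phi_i=0$ and $p_i$ passes \eqref{eq:armijo}. It passes \eqref{eq:feas} because $P_{M_i}\le\sqrt2$. Thus $\mu_{i+1}$ is the AGC point and \eqref{eq:sd} holds with equality, yet $|J'(\mu_i)|\ge1/e$ for all $i$.

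The regularity hypotheses of \cite{UEHH} hold here as well. Indeed, $k$ and $J$ are smooth with bounded derivatives, and $|P_{M_i}(x)-P_{M_i}(y)|\le d(x,y)\le\sqrt2|x-y|$. The functions $c_i-\delta_i$ are therefore bounded and Lipschitz, hence $\frac12$-H\"older, uniformly in $i$. So some lower bound on $\|p_i\|$ is a necessary part of the theorem.

\subsection{A kernel without a uniform Lipschitz bound}

The Mat\'ern function $\phi(x)=(1+|x|)e^{-|x|}$ is $C^2$, so Corollary \ref{cor:ti} covers it. Its Fourier transform is a multiple of $(1+\omega^2)^{-2}$, and thus $\Hk=H^2(\R)$ with equivalent norms \cite[Corollary 10.13]{Wendland}. This space contains $J(\mu)=(1+|\mu|^{7/4})e^{-\mu^2}$, for which $|J'(y)-J'(0)|/|y|\to\infty$ as $y\to0$. The interpolant on $\{0,y\}$ matches $J'$ at both points. Hence the derivatives of the interpolants have no common Lipschitz constant.

Since $\phi''(x)=(|x|-1)e^{-|x|}$ is Lipschitz, this also shows that \cite[Theorem 2.3]{UEHH}, which asserts such a constant, needs a stronger hypothesis. In equation (2.18) of its proof, the expansion of a squared norm is squared a second time. This does not affect \cite[Theorem 3.7]{UEHH}, where the Lipschitz bound is assumed.

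\section{Conclusion and outlook}\label{sec:end}

Convergence of the HKTR algorithm follows from the monotonicity of $J(\mu_i)$ and an inspection of the last rejected trial step. The only property of the interpolation set that enters is that it contains the current iterate. The same trial step gives the explicit decrease bound of \cite{UEHH}, should it be wanted, see Appendix \ref{app}.

As in \cite{UEHH}, the existence of infinitely many accepted iterates and the lower bound on the radii are hypotheses. It would be useful to find acceptance and update rules that guarantee them.

\appendix
\section{The explicit decrease at the AGC point}\label{app}

We recover \cite[Theorem 3.6]{UEHH}, which was not needed above. Fix $i$ with $g_i\ne0$. As there, let $\hat J_i>0$ and $\|p_i\|=\|g_i\|$, let $\nabla\hat J_i$ be Lipschitz with constant $L>0$, and let $c_i$ be $\frac12$-H\"older with constant $C>0$.

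If a trial step $h$ fails \eqref{eq:armijo}, the mean value theorem gives $L\|h\|>(1-\ka)\|g_i\|\cos\Phi_i$. If it fails \eqref{eq:feas}, then $C\|h\|^{1/2}>c_i(\mu_i)=\delta_i$. Either $s_i=p_i$, or $s_i/\kb$ failed one of the tests. Inserting the resulting lower bound for $\|s_i\|$ into \eqref{eq:armijo} yields
\[
\hat J_i(\mu_i)-\hat J_i(\mu_i+s_i)\ge\ka\|g_i\|\cos\Phi_i\,
\min\left\{\|g_i\|,\ \frac{\kb(1-\ka)\|g_i\|\cos\Phi_i}{L},\ \frac{\kb\delta_i^2}{C^2}\right\}.
\]

\end{document}
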